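# The Approximability of the Densest Ball Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $m$ points in $\mathbb R^n$, the densest ball problem asks for a Euclidean unit ball that contains as many of them as possible. Ben-David, Eiron and Simon showed that it is NP-hard to approximate within a factor slightly larger than 1. We determine its approximability, assuming the randomized Exponential Time Hypothesis for the lower bounds.

Under this hypothesis, for every $\gamma>0$, no polynomial time algorithm achieves the factor $m/2^{(\log m)^{1/2+\gamma}}$. The factor $m$ is trivial.

We also find what can be achieved when the best ball contains a $\delta$ fraction of the points. Let $\psi(\delta)$ be the probability that a standard Gaussian exceeds $\sqrt{1/\delta-1}$. For every fixed $\varepsilon>0$, a randomized polynomial time algorithm finds a unit ball containing a $\psi(\delta)-\varepsilon$ fraction. Under the same hypothesis, for every fixed $\delta\in(0,1)$, the fraction $\psi(\delta)+\varepsilon$ cannot be guaranteed. A second randomized polynomial time algorithm finds a $2^{-O(1/\delta)}$ fraction for all $\delta$. With the lower bound, it shows that the problem becomes almost completely inapproximable at density $\Theta(1/\log m)$.

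## 1 Introduction

A basic task of unsupervised learning is to find a region of prescribed shape and size in which the data is concentrated. Ben-David, Eiron and Simon [5] formalized this task and studied its complexity. For Euclidean balls, it reduces by uniform convergence to the following problem:

> *Given a multi-set $P$ of $m$ points in $\mathbb R^n$, find a ball of radius 1 that contains as many points of $P$ as possible.*

They proved that a relative loss below $3/418$ is NP-hard to achieve for open balls. For closed balls the corresponding constant is $1/198$ [6]. They also introduced the $\mu$-relaxation, in which the output competes only with balls of radius $1-\mu$, and solved it in polynomial time for each constant $\mu>0$.

Later work has mostly concerned the radius. Core-sets give faster algorithms for a constant margin [2, 3], and finding the smallest ball with a prescribed number of points is NP-hard [16]. Gao, Shan, Srinivas and Vijayaraghavan [9] showed that this remains so with a factor $1+n^{-\varepsilon}$ in the radius. Under the Small Set Expansion Hypothesis they obtained similar hardness even when the number of covered points may drop by an arbitrary constant factor. This is the closest earlier result that we know. They also gave an algorithm that outputs ellipsoids instead of balls.

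A constant margin changes the volume by a factor exponential in $n$, so it says little about density. We return to the original question and ask how many points can be captured by a ball *of the given size*. Our algorithms are unconditional. All our lower bounds assume the randomized Exponential Time Hypothesis (ETH).

In the worst case, hardly anything can be achieved. Even if some unit ball contains $\Omega(m/\log m)$ points, no polynomial time algorithm can guarantee more than $2^{(\log m)^{1/2+\gamma}}$ of them (Theorem 3.1). Thus the problem is inapproximable within $m^{1-o(1)}$. The density in this statement has the right order. If some unit ball contains $Km/\log m$ points, we can find one with $m^{1-O(1/K)}$ points in polynomial time (Theorem 4.2).

When the best ball contains a fixed fraction $\delta<1$ of the points, the answer is exact. Up to an arbitrarily small additive constant, the largest fraction that can be guaranteed in polynomial time is
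$$\psi(\delta)=\Pr\Big[\mathcal N(0,1)\ge\sqrt{1/\delta-1}\Big]$$
(Theorems 3.2 and 4.1). For example, $\psi(0.99)\approx0.46$, $\psi(0.5)\approx0.16$ and $\psi(0.1)\approx0.0013$. Both lower bounds hold for the $\mu$-relaxation with $\mu=2^{-(\log m)^{1/2+\gamma}}$, while the algorithms need no margin.

The curve $\psi$ has a simple meaning. By Cantelli's inequality, $\sqrt{1/\delta-1}$ is the highest level that a random variable of mean 0 and variance 1 can reach with probability $\delta$. A Gaussian reaches this level with probability $\psi(\delta)$. Our main algorithm computes the first two moments of a good center and draws a Gaussian with these moments. Our reduction builds point sets that either have a projection nearly extremal for Cantelli's inequality, or have essentially Gaussian tails in every direction.

The reduction starts from the hardness of optimizing over product vectors, due to Harrow and Montanaro [11], who build on Aaronson et al. [1]. Barak et al. [4] used that result for the $2\to4$ norm. We combine it with the principle that Gaussian polynomials with small tensor contractions are nearly Gaussian [13, 8]. The passage from caps to balls is a quantitative form of the hemisphere argument in [5]. Rounding a semidefinite program by Gaussians after removing its global correlations is in the spirit of Raghavendra and Tan [15].

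Section 2 contains the definitions and the known results that we use. Section 3 proves the lower bounds and Section 4 presents the algorithms. Section 5 lists open questions. The analysis of the second algorithm is in the appendix.

## 2 Definitions and Basic Results

### 2.1 The Optimization Problem

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and $\bar B(c,r)$ for the closed ball with center $c$ and radius $r$. The symbol $\log$ denotes the logarithm to base 2. For a multi-set $P=\{p_1,\dots,p_m\}\subset\mathbb Q^n$ and $0\le\mu<1$, let
$$V_\mu(P)=\max_{c\in\mathbb R^n}|P\cap\bar B(c,1-\mu)|,\qquad \mathrm{opt}(P)=V_0(P).$$
The *density* of $P$ is $\mathrm{opt}(P)/m$. A center $c$ *covers* $p$ if $\|p-c\|\le1$. The Densest Closed Ball problem (DCB) asks for a center that covers as many points as possible. In its $\mu$-relaxation, the number of covered points is compared with $V_\mu(P)$.

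Randomized algorithms must succeed with probability at least $2/3$. We describe our algorithms with real arithmetic, exact Gaussian samples and exact solutions of semidefinite programs. The covering inequalities derived from these quantities hold with inverse polynomial slack, so polynomially many bits and the ellipsoid method [10] suffice.

### 2.2 The Approximation Curve

Let $\varphi$ be the standard Gaussian density and let $Q(x)=\int_x^\infty\varphi$. Define $\psi(0)=0$ and $\psi(\delta)=Q(\sqrt{1/\delta-1})$ for $0<\delta\le1$.

**Lemma 2.1** *The function $\psi$ is continuous, increasing and convex on $[0,1]$, and $\psi(\delta)\le\delta/2$.*

**Proof:** Continuity is clear. Put $\delta=1/(1+x^2)$ with $x>0$. Then $\psi'(\delta)=\varphi(x)(1+x^2)^2/(2x)>0$. The logarithmic derivative of this expression with respect to $x$ is
$$-x+\frac{4x}{1+x^2}-\frac1x=-\frac{(1-x^2)^2}{x(1+x^2)}\le0 .$$
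Since $x$ decreases with $\delta$, the derivative $\psi'$ is non-decreasing. The last claim follows from convexity and $\psi(1)=1/2$. □

### 2.3 Some Known Results

We use two standard probabilistic facts.

**Theorem 2.2** [Hypercontractivity, see [14]] *If $Z$ is a polynomial of degree at most $r$ in independent standard Gaussians and $q\ge2$, then $\|Z\|_{L_q}\le(q-1)^{r/2}\|Z\|_{L_2}$.*

**Theorem 2.3** [Vapnik–Chervonenkis relative deviation bound, see [7]] *Let $X_1,\dots,X_m$ be independent copies of a random vector $X\in\mathbb R^k$, where $m\ge2$, and let $0<\theta\le1$. With probability at least $0.99$, every half-space $H$ contains at most $(1+\theta)m\Pr[X\in H]+O(k\log m/\theta)$ of the $X_i$.*

The *randomized ETH* states that no randomized algorithm decides the satisfiability of 3-CNF formulas with $N$ clauses in time $2^{o(N)}$. By [12], counting variables instead of clauses gives an equivalent hypothesis. We write $\tilde O(\cdot)$ to hide powers of $\log N$.

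The next theorem is the matrix form of the two-prover protocol for 3-SAT in [11]; see also [4].

**Theorem 2.4** [Harrow and Montanaro] *Given a 3-CNF formula with $N$ clauses and an integer $1\le\ell\le N$, one can compute, in time polynomial in $d=2^{\tilde O(\ell\sqrt N)}$, a Hermitian matrix $0\preceq M\preceq I$ on $\mathbb C^d\otimes\mathbb C^d$ with the following property. The maximum of $\langle a\otimes b,M(a\otimes b)\rangle$ over unit vectors $a,b$ equals $1$ if the formula is satisfiable, and is at most $2^{-\ell}$ otherwise.*

We need a real version with no loss in completeness.

**Corollary 2.5** *Given a 3-CNF formula with $N$ clauses and $2^{-N/2}\le\eta\le1/2$, one can compute, in time polynomial in $D=2^{\tilde O(\sqrt N\log(1/\eta))}$, a symmetric operator $A$ of norm at most $1$ on $\mathbb R^D\otimes\mathbb R^D$ such that:*

1. *If the formula is satisfiable, then $A(a\otimes b)=a\otimes b$ for some unit vectors $a,b$.*
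2. *Otherwise, $\|A(a\otimes b)\|\le\eta\|a\|\|b\|$ for all $a,b$.*

**Proof:** Apply Theorem 2.4 with $\ell=\lceil2\log(1/\eta)\rceil$. Identify $\mathbb R^D$, where $D=d^2$, with the Hermitian $d\times d$ matrices under the trace inner product. Then $\mathbb R^D\otimes\mathbb R^D$ is the space of Hermitian $d^2\times d^2$ matrices. Put $A(Z)=MZM$, which is a symmetric contraction.

In the satisfiable case $M$ fixes some unit vector $x\otimes y$, so $A$ fixes $xx^*\otimes yy^*$. In the other case, for Hermitian $a$ and $b$,
$$\|M(a\otimes b)M\|^2\le\operatorname{tr}\big(M(a^2\otimes b^2)\big)\le2^{-\ell}\operatorname{tr}(a^2)\operatorname{tr}(b^2).$$
The last step follows by diagonalizing $a$ and $b$. □

## 3 Hardness of the Densest Ball Problem

For $\gamma>0$ let $\Delta_\gamma(m)=2^{(\log m)^{1/2+\gamma}}$. This section proves the following two theorems.

**Theorem 3.1** *Assume the randomized ETH. There is an absolute constant $c>0$ such that, for every $\gamma>0$ and $\mu=1/\Delta_\gamma(m)$, no randomized polynomial time algorithm distinguishes between*
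$$V_\mu(P)\ge\frac{c\,m}{\log m}\qquad\text{and}\qquad\mathrm{opt}(P)\le\Delta_\gamma(m).$$

**Theorem 3.2** *Assume the randomized ETH. For all constants $\delta\in(0,1)$ and $\varepsilon,\gamma>0$, and for $\mu=1/\Delta_\gamma(m)$, no randomized polynomial time algorithm distinguishes between*
$$V_\mu(P)\ge\delta m\qquad\text{and}\qquad\mathrm{opt}(P)\le(\psi(\delta)+\varepsilon)m.$$

Applying Theorem 3.1 with $\gamma/2$ in place of $\gamma$ gives

**Corollary 3.3** *Assume the randomized ETH and let $\gamma>0$. Neither DCB nor its $1/\Delta_\gamma(m)$-relaxation can be approximated within the factor $m/\Delta_\gamma(m)$ in randomized polynomial time.*

Both theorems come from one construction. Subsection 3.1 associates a random vector with a formula. Subsections 3.2 and 3.3 analyze its projections, and Subsection 3.4 turns samples of it into an instance of DCB.

### 3.1 A Random Vector Associated with a Formula

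Let $A$ be the operator from Corollary 2.5 and let $t\ge2$ be an integer. For each $i\in[t]=\{1,\dots,t\}$, let $H_i$ be the tensor product of $t-1$ copies of $\mathbb R^D$. We call these copies *registers* and label them $(i,j)$ for $j\ne i$.

For $S\subseteq[t]$ let $H_S=\bigotimes_{i\in S}H_i$. For $i<j$ in $S$, let $A_{ij}$ be the operator on $H_S$ that applies $A$ to the registers $(i,j)$ and $(j,i)$ and is the identity elsewhere. Let $A_S$ be the product of all these operators. They act on disjoint registers, so they commute and $A_S$ is a symmetric contraction.

Let $g_i\in H_i$ be independent standard Gaussian vectors and put $g_S=\bigotimes_{i\in S}g_i$. Define
$$X=\bigoplus_{S\subseteq[t],\,|S|\ge2}A_S\,g_S .$$
This vector has dimension $k\le2^tD^{t^2}$, and $\mathbb E\|X\|^2\le k$. For $w=(w_S)_S\in\mathbb R^k$ we have
$$w\cdot X=\sum_S\langle W_S,g_S\rangle,\qquad\text{where } W_S=A_Sw_S. \tag{1}$$

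### 3.2 Satisfiable Formulas

Let $\xi_1,\dots,\xi_t$ be independent standard Gaussians. We call a polynomial *admissible* if it has the form
$$h(\xi)=\sum_{|S|\ge2}c_S\prod_{i\in S}\xi_i\qquad\text{with}\qquad\sum_Sc_S^2\le1 .$$

**Lemma 3.4** *If the formula is satisfiable and $h$ is admissible, then there is a $w$ with $\|w\|\le1$ such that $w\cdot X$ has the distribution of $h(\xi)$.*

**Proof:** Take $a,b$ from Corollary 2.5. Let $u_i\in H_i$ be the product vector that has $a$ in register $(i,j)$ for $j>i$, and $b$ for $j<i$. Then $A_S$ fixes $u_S=\bigotimes_{i\in S}u_i$. Put $w_S=c_Su_S$. By (1), $w\cdot X=h(u_1\cdot g_1,\dots,u_t\cdot g_t)$. □

Admissible polynomials can have nearly the heaviest tails that their variance allows.

**Lemma 3.5**

1. *If $\delta\in(0,1)$ and $0<T<\sqrt{1/\delta-1}$, then for some $t$ there is an admissible $h$ with $\Pr[h\ge T]>\delta$.*
2. *For every sufficiently large $T$ there is an admissible $h$ in $t=O(\log^2T)$ variables with $\Pr[h\ge T]\ge1/(6400\,T^2)$.*

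**Proof:** Let $y=(\xi_1+\dots+\xi_t)/\sqrt t$, and let $\mathsf h_j$ be the orthonormal Hermite polynomials. Let $\Pi$ be the orthogonal projection onto the span of the multilinear monomials of degree at least 2. By the addition formula for Hermite polynomials, for $j\ge2$,
$$\Pi\,\mathsf h_j(y)=\sqrt{j!}\;t^{-j/2}\sum_{|S|=j}\prod_{i\in S}\xi_i,\qquad\|\Pi\,\mathsf h_j(y)\|_{L_2}^2=\prod_{i=0}^{j-1}\Big(1-\frac it\Big). \tag{2}$$
These projections are mutually orthogonal. For $\beta\in(0,1)$, let $\chi(y)$ be the indicator of $|y|\ge y_0$, where $y_0$ is chosen so that $\mathbb E\chi=\beta$. Write $\chi=\sum_ja_j\mathsf h_j$. Then $a_0=\beta$, $a_1=0$ and $\sum_ja_j^2=\beta$.

*Part 1.* Choose $\beta>\delta$ with $T<\sqrt{1/\beta-1}$. The function $F=(\chi-\beta)/\sqrt{\beta(1-\beta)}$ has norm 1 and equals $\sqrt{1/\beta-1}$ with probability $\beta$. The polynomial $h=\Pi F$ is admissible, and (2) gives $\|F-h\|_{L_2}\to0$ as $t\to\infty$. Hence $\Pr[h\ge T]>\delta$ for large $t$.

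*Part 2.* Let $\beta=1/(80T^2)$. For large $T$ we have $1<y_0^2\le2\ln(2/\beta)$. Put $r=1-1/y_0^2$ and $y'=ry+\sqrt{1-r^2}\,z$, where $z$ is an independent standard Gaussian. If $y\ge y_0$ and $z\ge1$, then
$$y'\ge y_0-1/y_0+\sqrt{1-r}=y_0 .$$
The same holds with all signs reversed. Therefore
$$\sum_jr^ja_j^2=\mathbb E[\chi(y)\chi(y')]\ge\beta\,Q(1)\ge0.158\,\beta .$$
Let $J=\lceil3y_0^2\rceil$. The terms with $j>J$ contribute at most $e^{-3}\beta\le0.05\beta$. The term with $j=0$ is $\beta^2\le0.008\beta$. Thus $\sum_{j=2}^Ja_j^2\ge\beta/10$.

Take $t=J^2$. The product in (2) is then at least $1/2$ for $j\le J$, so $\sigma=\|\Pi\chi\|_{L_2}$ satisfies $\sigma^2\ge\beta/20$. Let $h=\Pi\chi/\sigma$. By the Cauchy–Schwarz inequality,
$$\sigma=\mathbb E[h\chi]\le T\beta+\sqrt{\Pr[h\ge T]} .$$
Since $T\beta=\sqrt{\beta/80}\le\sigma/2$, we get $\Pr[h\ge T]\ge\sigma^2/4\ge\beta/80$. □

### 3.3 Unsatisfiable Formulas

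**Lemma 3.6** *Let $0<\theta\le1/2$, $q\ge2$ and $\eta\le\theta^4/(4(8q)^t)$. If the formula is unsatisfiable, then for all $\|w\|\le1$ and $T\ge\theta$,*
$$\Pr[w\cdot X\ge T]\le(1+\theta)\,Q\Big(\frac{T-\theta}{1+\theta}\Big)+2^{-q}.$$

**Proof:** Fix $w$, let $W_S$ be as in (1), and put $s^2=\sum_S\|W_S\|^2\le1$.

*Step 1: every flattening of $W_S$ is small.* Let $S=I\cup I'$ be a partition into non-empty sets. We claim that $W_S$, viewed as a matrix in $H_I\otimes H_{I'}$, has operator norm at most $\eta$.

Let $\alpha\in H_I$ and $\alpha'\in H_{I'}$ be unit vectors. Choose $i\in I$ and $j\in I'$, say with $i<j$. Write $\alpha=\sum_r\alpha_r\otimes e_r$, where $\alpha_r$ lies in register $(i,j)$ and $(e_r)$ is an orthonormal basis for the other registers. Expand $\alpha'$ in the same way with respect to register $(j,i)$. Then
$$\langle W_S,\alpha\otimes\alpha'\rangle^2\le\|A_S(\alpha\otimes\alpha')\|^2\le\|A_{ij}(\alpha\otimes\alpha')\|^2=\sum_{r,r'}\|A(\alpha_r\otimes\alpha'_{r'})\|^2\le\eta^2 .$$

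*Step 2: the conditional variance is nearly constant.* For $S$ with largest element $i$, let $v_S\in H_i$ be obtained by contracting $W_S$ with all $g_j$, $j\in S\setminus\{i\}$. Put $v_i=\sum_{\max S=i}v_S$. The vector $v_i$ depends only on $g_1,\dots,g_{i-1}$, and $w\cdot X=\sum_iv_i\cdot g_i$. Let
$$Y=\sum_i\|v_i\|^2=\sum_{\max S=\max S'}v_S\cdot v_{S'} .$$
We claim that $\|Y-s^2\|_{L_2}\le8^t\eta$.

Fix $S,S'$ with common largest element $i$. For each $j\in(S\cap S')\setminus\{i\}$, write $g_j\otimes g_j=\mathrm{Id}+(g_j\otimes g_j-\mathrm{Id})$. Expanding gives
$$v_S\cdot v_{S'}=\sum_{\{i\}\subseteq I\subseteq S\cap S'}\langle C_I,\Gamma_I\rangle .$$
Here $C_I$ is the contraction of $W_S$ with $W_{S'}$ along $H_I$, and
$$\Gamma_I=\bigotimes_{j\in S\triangle S'}g_j\ \otimes\bigotimes_{j\in(S\cap S')\setminus I}(g_j\otimes g_j-\mathrm{Id}).$$
The factors of $\Gamma_I$ are independent, and each has a second moment operator of norm at most 2. Hence $\|\langle C_I,\Gamma_I\rangle\|_{L_2}\le2^{t/2}\|C_I\|$.

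The terms with $S=S'=I$ add up to $s^2$. In every other term, $I$ is a proper non-empty subset of $S$ or of $S'$. Then $C_I$ is a product of two matrices. One has operator norm at most $\eta$ by Step 1, and the other has Euclidean norm at most 1. So $\|C_I\|\le\eta$. There are at most $5^t$ triples $(S,S',I)$, and $5\sqrt2<8$, which proves the claim.

Put $\zeta=\theta^4/2$, and let $E$ be the event $|Y-s^2|\le\zeta$. Since $Y$ has degree at most $2t$, Theorem 2.2 and Markov's inequality give
$$1-\Pr[E]\le\big((8q)^t\eta/\zeta\big)^q\le2^{-q}. \tag{3}$$

*Step 3: comparison with a Gaussian.* Let $\sigma^2=s^2+\zeta$. Put $\tilde v_i=v_i$ if $\sum_{j\le i}\|v_j\|^2\le\sigma^2$, and $\tilde v_i=0$ otherwise. Then $\tilde Y=\sum_i\|\tilde v_i\|^2\le\sigma^2$. With a new independent standard Gaussian $z$, define
$$G=\sum_i\tilde v_i\cdot g_i+\sqrt{\sigma^2-\tilde Y}\;z .$$
Given the earlier variables, each summand is a centered Gaussian, and the conditional variances add up to the constant $\sigma^2$. Integrating out $z,g_t,\dots,g_1$ in turn shows that the characteristic function of $G$ is $\lambda\mapsto e^{-\lambda^2\sigma^2/2}$. So $G$ is a centered Gaussian with standard deviation $\sigma\le1+\theta$.

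On $E$ we have $\tilde v_i=v_i$ for all $i$, and $\sigma^2-\tilde Y\le\theta^4$. Thus $E$, $w\cdot X\ge T$ and $z\ge-1/\theta$ together imply $G\ge T-\theta$. By Cantelli's inequality, $\Pr[z\ge-1/\theta]\ge1/(1+\theta^2)\ge1/(1+\theta)$. Since $z$ is independent of the $g_i$,
$$\Pr[E\text{ and }w\cdot X\ge T]\le(1+\theta)\,Q\Big(\frac{T-\theta}{1+\theta}\Big).$$
Adding (3) completes the proof. □

### 3.4 From Projections to Balls

**Lemma 3.7** *Let $X_1,\dots,X_m\in\mathbb R^k$, let $0<3\theta\le T<R$, and put $\mu=\theta^2/(20R^2)$. One can efficiently compute a multi-set $P$ of $m$ points in $\mathbb Q^{k+m}$ such that*
$$V_\mu(P)\ge\max_{\|w\|\le1}\big|\{i:\|X_i\|\le R,\ w\cdot X_i\ge T\}\big|,$$
$$\mathrm{opt}(P)\le\frac{R^2}{\theta^2}+\max_{\|w\|\le1}\big|\{i:w\cdot X_i\ge T-2\theta\}\big| .$$

**Proof:** Let $\hat X_i$ be the point of $\bar B(0,R)$ nearest to $X_i$, and put
$$p_i=\Big(\hat X_i,\ \sqrt{R^2-\|\hat X_i\|^2}\;e_i\Big)\in\mathbb R^k\times\mathbb R^m .$$
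All these points have norm $R$. Let $r_1^2=R^2-T^2$ and $r_2^2=R^2-(T-\theta)^2$.

If $\|w\|\le1$ and $w\cdot\hat X_i\ge T$, then $\|p_i-T(w,0)\|^2\le R^2-2T^2+T^2=r_1^2$.

Conversely, suppose that $\|p_i-c\|\le r_2$. Then $c\ne0$ and
$$2p_i\cdot c\ge(T-\theta)^2+\|c\|^2\ge2(T-\theta)\|c\| .$$
Writing $c/\|c\|=(w,w')$, we get $w\cdot\hat X_i+R|w_i'|\ge T-\theta$. At most $R^2/\theta^2$ indices satisfy $R|w'_i|>\theta$. For all others $w\cdot\hat X_i\ge T-2\theta>0$, and hence $w\cdot X_i\ge T-2\theta$.

Finally, $r_2/r_1\ge\sqrt{1+\theta^2/R^2}\ge1+6\mu$. Rescale so that $r_1=1-2\mu$. Then $r_2\ge1+\mu$. Moving each point by at most $\mu$ to a rational point gives both inequalities. In particular, the $X_i$ are needed only to $O(\log(kmR/\theta))$ bits after the binary point. □

**Proof of Theorems 3.1 and 3.2:** Fix $a\in(1/2,1)$ with $a(1/2+\gamma)>1/2$. Given a formula with $N$ clauses, let $m=2^{\lceil N^a\rceil}$. For large $N$, every quantity of the form $2^{\tilde O(\sqrt N)}$ is at most $\Delta_\gamma(m)$ and is $o(m)$.

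The parameters are chosen below. In both cases $\theta$ is a constant, $q=O(N)$, $T=O(\sqrt N)$ and $t=O(\log^2N)$. Take $\eta=\theta^4/(4(8q)^t)$. Then $\log(1/\eta)=\tilde O(1)$, so $D$ and $k$ are $2^{\tilde O(\sqrt N)}$.

Draw $m$ independent copies of $X$ and apply Lemma 3.7 with $R=kN$. This takes time $2^{O(N^a)}$. The resulting margin is at least $1/\Delta_\gamma(m)$, and $\Pr[\|X\|>R]\le1/N^2$ by Markov's inequality.

If the formula is unsatisfiable, Theorem 2.3 and Lemmas 3.6 and 3.7 show that, with probability at least $0.99$,
$$\mathrm{opt}(P)\le(1+\theta)^2\,Q\Big(\frac{T-3\theta}{1+\theta}\Big)m+2^{1-q}m+2^{\tilde O(\sqrt N)}. \tag{4}$$
If it is satisfiable and $h$ is admissible, Lemmas 3.4 and 3.7 show that $V_\mu(P)$ is at least a binomial variable with $m$ trials and success probability at least
$$\Pr[h\ge T]-1/N^2 . \tag{5}$$

For Theorem 3.1, take $\theta=1/2$, $q=\log m$ and $T=4\sqrt{\ln m}$, and take $t$ and $h$ from Part 2 of Lemma 3.5. For large $m$, the argument of $Q$ in (4) is at least $\sqrt{2\ln m}$. The first two terms of (4) are therefore $O(1)$, and $\mathrm{opt}(P)\le\Delta_\gamma(m)$. In the satisfiable case, (5) is $\Omega(1/\log m)$. So $V_\mu(P)\ge cm/\log m$ with probability tending to 1.

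For Theorem 3.2, choose constants $T<\sqrt{1/\delta-1}$, $\theta\le\min\{1/2,T/3\}$ and $q$ such that the first two terms of (4) sum to at most $(\psi(\delta)+\varepsilon/2)m$. This is possible because $Q$ is continuous. Take $t$ and $h$ from Part 1 of Lemma 3.5. For large $N$, (5) exceeds $\delta$ by a constant. So $V_\mu(P)\ge\delta m$ with probability tending to 1.

In either case, a polynomial time distinguisher would decide 3-SAT in randomized time $2^{O(N^a)}=2^{o(N)}$. □

## 4 Computation of Dense Balls

The following results match the two lower bounds.

**Theorem 4.1** *For every fixed $\varepsilon>0$ there is a randomized polynomial time algorithm that, on every input of density $\delta$, finds a center covering at least $(\psi(\delta)-\varepsilon)m$ points.*

**Theorem 4.2** *There are an absolute constant $C$ and a randomized polynomial time algorithm that, on every input of density $\delta$, finds a center covering at least $2^{-C/\delta}m$ points.*

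The exponent of the running time in Theorem 4.1 depends on $\varepsilon$. In Theorem 4.2 it is an absolute constant. We prove Theorem 4.1 here and Theorem 4.2 in the appendix.

We may assume that $\delta$ is known, because we can try all $m$ values and keep the best center. Let $c^*$ be an optimal center, and let $I^*$ be the set of indices of the $\delta m$ points that it covers. Given a base point $c_0$, we write $y_i=p_i-c_0$ and $b_i=\|y_i\|^2-1$. The *excess* of $p_i$ at a center $c_0+z$ is
$$\mathrm{ex}_i(c_0+z)=\|p_i-c_0-z\|^2-1=b_i-2z\cdot y_i+\|z\|^2 . \tag{6}$$
The point is covered exactly when its excess is at most 0.

Fix $0<\varepsilon\le1/4$. We will achieve $\psi(\delta)-3\varepsilon$, which suffices. First we treat a base point that is very close to $c^*$.

**Lemma 4.3** *Suppose that $\|c_0-c^*\|\le\varepsilon^3/(16n)$, and let $g$ be a standard Gaussian vector. Then $c_0+\varepsilon^2g/(2n)$ covers each $p_i$ with $i\in I^*$ with probability at least $1/2-2\varepsilon$.*

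**Proof:** With probability at least $1/2-2\varepsilon$, both $g\cdot y_i\ge\varepsilon\|y_i\|$ and $\|g\|^2\le n/\varepsilon$. The displacement then has squared length at most $\varepsilon^3/(4n)$. If $\|y_i\|<1/2$, the point is covered by the triangle inequality. Otherwise, since $b_i\le3\varepsilon^3/(16n)$, equation (6) bounds the excess by $(3/16-1/2+1/4)\varepsilon^3/n<0$. □

### 4.1 A Semidefinite Relaxation

Let $J=\lceil100/\varepsilon^3\rceil$ and $\zeta=1/J$. Fix a base point $c_0$ and a scale $\rho>0$, and put
$$\tau_i=\frac{b_i+(1-\zeta)\rho^2}{2\rho}.$$
By (6), the center $c_0+\rho z$ covers $p_i$ whenever $\|z\|^2\le1-\zeta$ and $z\cdot y_i\ge\tau_i$.

For a subspace $U$ with orthogonal projection $\Pi_U$, we define a feasibility problem $\mathrm{SDP}(U)$. Its variables are a vector $\bar z$, a symmetric matrix $M$, and numbers $\alpha_i,\beta_i$. They stand for the first two moments of a random $z$, the probability of the event $z\cdot y_i\ge\tau_i$, and the expectation of the positive part of $z\cdot y_i-\tau_i$. Write
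$$\ell_i=\bar z\cdot y_i-\tau_i,\qquad q_i=y_i^{\top}My_i-2\tau_i\,\bar z\cdot y_i+\tau_i^2 .$$
The constraints are
$$M\succeq\bar z\bar z^{\top},\qquad\operatorname{tr}M\le1,\qquad\operatorname{tr}(\Pi_UM)\le\zeta,\qquad\sum_i\alpha_i\ge\delta m,$$
$$\beta_i\ge0\quad\text{and}\quad\begin{pmatrix}1&\alpha_i&\ell_i\\ \alpha_i&\alpha_i&\beta_i\\ \ell_i&\beta_i&q_i\end{pmatrix}\succeq0\qquad\text{for all }i.$$

**Lemma 4.4** *Let $w=(c^*-c_0)/\rho$. If $1-\zeta\le\|w\|^2\le1$ and $\|\Pi_Uw\|^2\le\zeta$, then $\mathrm{SDP}(U)$ is feasible.*

**Proof:** Take $\bar z=w$ and $M=ww^\top$. Let $\alpha_i$ be the indicator of $i\in I^*$, and let $\beta_i=\alpha_i\ell_i$. By (6), $\ell_i\ge0$ for $i\in I^*$. The $3\times3$ matrix is the outer product of $(1,\alpha_i,\ell_i)$ with itself. □

We call a solution of $\mathrm{SDP}(\{0\})$ *flat* if $M\preceq6\zeta I$.

**Lemma 4.5** *Given a flat solution, let $\Sigma=M-\bar z\bar z^\top$ and $z=\bar z+(1-\varepsilon)\Sigma^{1/2}g$, where $g$ is a standard Gaussian vector. The expected number of points covered by $c_0+\rho z$ is at least $(\psi(\delta)-2\varepsilon)m$.*

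**Proof:** The variable $\|\Sigma^{1/2}g\|^2$ has mean at most 1 and variance $2\operatorname{tr}(\Sigma^2)\le12\zeta$. It exceeds $1+\varepsilon$ with probability at most $12\zeta/\varepsilon^2\le\varepsilon$. Also $\|\bar z\|\le\sqrt{6\zeta}\le\varepsilon/4$. Hence, with probability at least $1-\varepsilon$,
$$\|z\|\le\varepsilon/4+(1-\varepsilon)(1+\varepsilon/2)\le1-\varepsilon/4,$$
and then $\|z\|^2\le1-2\zeta$.

Put $s_i^2=y_i^\top\Sigma y_i=q_i-\ell_i^2$. The Schur complement of the upper left entry of the $3\times3$ matrix shows that $0\le\alpha_i\le1$ and
$$(\beta_i-\alpha_i\ell_i)^2\le\alpha_i(1-\alpha_i)s_i^2 . \tag{7}$$
We claim that $\Pr[z\cdot y_i\ge\tau_i]\ge\psi(\alpha_i)-\varepsilon$. This is trivial if $\alpha_i=0$. If $\ell_i\ge0$, the probability is at least $1/2\ge\psi(\alpha_i)$. In the remaining case, (7) and $\beta_i\ge0$ give $s_i>0$ and $x:=|\ell_i|/s_i\le\sqrt{1/\alpha_i-1}$. The probability then equals
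$$Q\Big(\frac x{1-\varepsilon}\Big)\ge Q(x)-2\varepsilon x\varphi(x)\ge\psi(\alpha_i)-\varepsilon .$$
So $p_i$ is covered with probability at least $\psi(\alpha_i)-2\varepsilon$. By Lemma 2.1 and Jensen's inequality, $\sum_i\psi(\alpha_i)\ge m\psi(\delta)$. □

### 4.2 Searching for a Flat Solution

The algorithm tries to obtain a flat solution by averaging solutions whose large eigenspaces are mutually orthogonal. If this fails, it has found a subspace of constant dimension in which it can move towards $c^*$. Let $\kappa=\zeta^3$.

**Algorithm 4.6:** Run $\mathrm{Search}(p,1)$ for every $p\in P$, and output the candidate center that covers the most points. The procedure $\mathrm{Search}(c_0,\rho)$ is as follows.

1. If $\rho\le\varepsilon^3/(16n)$, draw $\lceil2/\varepsilon\rceil$ candidates as in Lemma 4.3 and return.
2. Set $U=\{0\}$. For $j=1,\dots,J$:
   - If $\mathrm{SDP}(U)$ is infeasible, go to Step 4. Otherwise compute a solution, with matrix $M_j$.
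   - Let $E_j$ be the span of the eigenvectors of $\Pi_{U^\perp}M_j\Pi_{U^\perp}$ with eigenvalue greater than $\zeta$. Replace $U$ by $U\oplus E_j$.
3. Average the $J$ solutions and draw $\lceil2/\varepsilon\rceil$ candidates as in Lemma 4.5.
4. Let $\rho'=\rho\sqrt{1-\kappa}$. Call $\mathrm{Search}(c_0,\rho')$. For each vector $v$ in an orthonormal basis of $U$, call $\mathrm{Search}(c_0\pm\rho\sqrt\kappa\,v,\rho')$ with both signs.

**Lemma 4.7** *The average formed in Step 3 is a flat solution.*

**Proof:** By convexity, it solves $\mathrm{SDP}(\{0\})$. Let $x$ be a unit vector, and let $U$ be the subspace at the start of round $j$. Write $x=x'+x''$ with $x'\in U$ and $x''\perp U$. Since $M_j\succeq0$, $\operatorname{tr}(\Pi_UM_j)\le\zeta$ and $\operatorname{tr}M_j\le1$,
$$x^\top M_jx\le2x'^\top M_jx'+2x''^\top M_jx''\le2\zeta+2\big(\zeta+\|\Pi_{E_j}x\|^2\big).$$
The spaces $E_j$ are mutually orthogonal, so the average over $j$ is at most $4\zeta+2/J=6\zeta$. □

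**Proof of Theorem 4.1:** Each $E_j$ has dimension at most $J$, so $\dim U\le J^2$. The recursion has depth $O(J^3\log(n/\varepsilon))$ and branching at most $2J^2+1$. There are therefore $m\,(n/\varepsilon)^{O(J^3\log J)}$ calls, and each takes polynomial time.

Say that a call is *valid* if $w=(c^*-c_0)/\rho$ has norm at most 1. The initial calls with $p=p_i$, $i\in I^*$, are valid. Consider a valid call of maximal depth.

If it returns in Step 1, then by Lemmas 4.3 and 2.1 each of its candidates covers at least $(1/2-2\varepsilon)\delta m\ge(\psi(\delta)-2\varepsilon)m$ points in expectation.

Otherwise, none of its recursive calls is valid. Since $\mathrm{Search}(c_0,\rho')$ is not valid, $\|w\|^2>1-\kappa\ge1-\zeta$. We also have $\|\Pi_Uw\|^2\le\zeta$ for the final subspace $U$. If not, some signed basis vector $v$ would satisfy $w\cdot v\ge\sqrt{\zeta/J^2}=\sqrt\kappa$. Then $\|w-\sqrt\kappa\,v\|^2\le1-\kappa$, and the corresponding call would be valid.

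By Lemma 4.4, every program considered in Step 2 is therefore feasible, and Step 3 is reached. By Lemmas 4.7 and 4.5, each candidate again covers at least $(\psi(\delta)-2\varepsilon)m$ points in expectation.

No candidate covers more than $m$ points. So in both cases each candidate covers at least $(\psi(\delta)-3\varepsilon)m$ points with probability at least $\varepsilon$. One of the $\lceil2/\varepsilon\rceil$ candidates does so with probability at least $1-e^{-2}>2/3$. □

The curve carries over to the learning model of [5].

**Corollary 4.8** *Fix $\delta\in(0,1)$ and $\varepsilon>0$. Suppose a learner receives samples from an arbitrary distribution on $\mathbb R^n$ under which some unit ball has mass at least $\delta$. In polynomial time it can find a unit ball of mass at least $\psi(\delta)-\varepsilon$. Assuming the randomized ETH, it cannot guarantee mass $\psi(\delta)+\varepsilon$ in polynomial time.*

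**Proof:** Balls have VC-dimension $n+1$. A sample of size $O(n)$ thus estimates the masses of all balls within any fixed constant. The first claim follows from Theorem 4.1 and the continuity of $\psi$. For the second, apply the learner to the uniform distribution on the instances of Theorem 3.2, with $\varepsilon/2$ in place of $\varepsilon$. □

## 5 Conclusions

We close with one consequence and three open questions.

- The hard instances have dimension $n$ between $m$ and $2m$. The lower bounds therefore hold even if the output ball may have $\exp(n^{1-o(1)})$ times the volume of the ball it competes with. Because of the margin, they also hold for open balls.
- We have not proved NP-hardness. The only source of the assumption is Theorem 2.4. A polynomial time version of that theorem for every constant $\ell$ would give the gap of Theorem 3.2, with an inverse polynomial margin, assuming only $\mathcal{NP}\not\subseteq\mathcal{BPP}$.
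- The $\mu$-relaxation is solvable exactly for constant $\mu$ [5]. Under the randomized ETH, it is inapproximable within $m^{1-o(1)}$ for $\mu=2^{-(\log m)^{1/2+\gamma}}$. We do not know the best approximation factor in between.
- The running time in Theorem 4.1 has an exponent that depends on $\varepsilon$. Can the curve $\psi$ be attained in time $f(\varepsilon)\,\mathrm{poly}(m,n)$?

## A Proof of Theorem 4.2

We give an algorithm that runs in time $2^{O(1/\delta)}\mathrm{poly}(m,n)$ and covers $2^{-O(1/\delta)}m$ points. This suffices. We run it only for those values of $\delta$ with $2^{C/\delta}\le m$, and for smaller densities a single covered point meets the guarantee.

We keep the notation $c^*$, $I^*$, $y_i$, $b_i$ and $\mathrm{ex}_i$ of Section 4. The algorithm generates candidate centers and outputs the best one. We say that it *wins* if some candidate covers $2^{-O(1/\delta)}m$ points. The new ingredient is a pruning rule that keeps only $O(1/\delta)$ base points at each scale after the first. Let
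$$\alpha=\delta/8,\qquad\lambda=10^{-3},\qquad K=1/(\alpha\lambda^2),\qquad L=\lceil2/\alpha\rceil .$$

**Algorithm A.1:** Start with $\rho=1$ and the list $\mathcal L=P$. While $\rho>1/(2^{13}n)$, perform the following round.

1. For each $c_0\in\mathcal L$:
   - Make $c_0$ a candidate. For each $i$ with $b_i>0$, let $x_i=2\rho y_i/(b_i+\rho^2)$.
   - Find a matrix $W$ with $0\preceq W\preceq I/25$ that maximizes the concave function
   $$F(W)=\frac1m\sum_{i:\,b_i>0}\min\{1,x_i^\top Wx_i\}-\frac{\operatorname{tr}W}{K}.$$
   Let $U$ be the span of the eigenvectors of $W$ with eigenvalue greater than $1/50$.
   - Repeat the following $2^{O(1/\delta)}\log(2n)$ times. Draw a standard Gaussian vector $g$, and a uniform point $z$ from the ball of radius $2\rho$ around the origin in $U$. Make $c_0+\rho W^{1/2}g/(4\sqrt K)$, $c_0+z$ and $c_0+2z$ candidates.
2. Call a candidate of this round *heavy* if at least $\alpha m$ points have excess at most $9\lambda\rho^2$ at it. Greedily select heavy candidates with pairwise distances at least $\rho/4$, until none can be added or $L$ have been selected. Make the midpoints of all selected pairs candidates.
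3. Replace $\mathcal L$ by the selected candidates, and halve $\rho$.

At the end, draw 20 candidates around each $c_0\in\mathcal L$ as in Lemma 4.3, with $\varepsilon=1/8$.

There are $O(\log(2n))$ rounds, so the running time is as claimed.

**Lemma A.2** *Suppose that, at the start of a round, some $c_0\in\mathcal L$ satisfies $\|c_0-c^*\|\le\rho$. With probability at least $1-1/(1000n)$, either the algorithm wins in this round, or the new list contains a point within distance $\rho/2$ of $c^*$.*

**Proof:** We may assume that fewer than $\alpha m$ indices have $b_i\le0$, since otherwise $c_0$ wins. From $F(W)\ge F(0)=0$ we get $\operatorname{tr}W\le K$, and hence $\dim U\le50K=O(1/\delta)$. Call an index with $b_i>0$ *saturated* if $x_i^\top Wx_i\ge1/2$.

*Case 1: at least $\alpha m$ indices are saturated.* Fix such an index $i$ and let $w=W^{1/2}g/(4\sqrt K)$. Write $g=\xi a+g'$, where $a$ is the unit vector in the direction of $W^{1/2}x_i$ and $g'\perp a$.

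The event $8\sqrt K\le\xi\le9\sqrt K$ has probability $2^{-O(K)}$. On this event $w\cdot x_i\ge\sqrt2$, and the part of $w$ that comes from $\xi a$ has norm at most $9/20$. Independently, the part that comes from $g'$ has norm at most $1/2$ with probability at least $3/4$, by Markov's inequality. When both events occur, $\|w\|\le1$ and (6) gives
$$\mathrm{ex}_i(c_0+\rho w)\le(b_i+\rho^2)(1-w\cdot x_i)<0 .$$
The expected fraction of covered points is therefore $2^{-O(1/\delta)}$. So each repetition wins with probability $2^{-O(1/\delta)}$.

*Case 2: fewer than $\alpha m$ indices are saturated.* Write $u=c^*-c_0=u'+u''$ with $u'\in U$ and $u''\perp U$, and put $w=u''/\rho$. The matrix $W+ww^\top/50$ is feasible. Passing to it increases the trace penalty by at most $\alpha\lambda^2/50$. It increases the term of each unsaturated index with $|w\cdot x_i|>\lambda$ by at least $\lambda^2/50$, and it decreases no term. By the optimality of $W$, there are at most $\alpha m$ such indices.

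Consequently, at least $4\alpha m$ indices $i\in I^*$ satisfy $b_i>0$ and
$$|2u''\cdot y_i|\le\lambda(b_i+\rho^2). \tag{8}$$

A sampled point $z$ lies within distance $\lambda\rho$ of $u'$ with probability $(\lambda/2)^{\dim U}=2^{-O(1/\delta)}$. Conditioned on this, $z-u'$ is symmetrically distributed. So, with conditional probability at least $1/2$, at least $2\alpha m$ of the indices above also satisfy $(z-u')\cdot y_i\ge0$. With the required probability, some repetition produces such a $z$.

For this $z$ and these indices, (8) and $\mathrm{ex}_i(c^*)\le0$ give
$$2z\cdot y_i\ge b_i+\|u\|^2-\lambda(b_i+\rho^2),\qquad\|z\|^2\le\|u'\|^2+3\lambda\rho^2 . \tag{9}$$
If $b_i>5\rho^2$, then (6) and (9) yield
$$\mathrm{ex}_i(c_0+2z)\le-(1-2\lambda)b_i+(4+14\lambda)\rho^2<-\rho^2/2 .$$
Thus $c_0+2z$ wins if $\alpha m$ of the indices are of this kind. Otherwise, at least $\alpha m$ of them have $b_i\le5\rho^2$, and for those
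$$\mathrm{ex}_i(c_0+z)\le9\lambda\rho^2-\|u''\|^2 .$$
Note that $9\lambda<1/64$. If $\|u''\|\ge\rho/8$, then $c_0+z$ wins. If not, $c_0+z$ is heavy and lies within distance $\rho/4$ of $c^*$.

Suppose that Step 2 selects fewer than $L$ candidates. Then one of them is within $\rho/4$ of $c_0+z$, and so within $\rho/2$ of $c^*$.

Suppose finally that it selects $L$ candidates. Each comes with a set of at least $\alpha m$ points of excess at most $9\lambda\rho^2$. Since $L\alpha\ge2$, inclusion–exclusion shows that two of these sets, belonging to $c$ and $c'$ say, share at least $2m/L^2$ points. For each shared point, the parallelogram law gives
$$\mathrm{ex}_i\Big(\frac{c+c'}2\Big)=\frac{\mathrm{ex}_i(c)+\mathrm{ex}_i(c')}2-\frac{\|c-c'\|^2}4\le\Big(9\lambda-\frac1{64}\Big)\rho^2<0 .$$
The midpoint covers $\Omega(\delta^2m)$ points and wins. □

The hypothesis of Lemma A.2 holds in the first round, because $P$ contains a point covered by $c^*$. Hence, with probability at least $0.9$, either the algorithm wins in some round or the final list contains a point within distance $1/(2^{13}n)$ of $c^*$.

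In the latter case, Lemma 4.3 shows that each of the last 20 candidates around that point covers at least $\delta m/4$ points of $I^*$ in expectation. Each of them therefore covers at least $\delta m/8$ points with probability at least $1/8$. The overall success probability is at least $0.9-(7/8)^{20}>2/3$. □
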